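# Surrogate regret for contextual bandits: The price of an unknown margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, linear predictors admit a dimension-free $\sqrt T/\gamma$ surrogate regret bound that holds with high probability and for all margins $\gamma$ at once. We show that no contextual bandit algorithm has this guarantee, even with two actions, i.i.d. data and unlimited computation. For the convex hinge loss, each of the two properties separately costs a polynomial factor. The proof hides a profitable $d$-dimensional linear policy from polynomially more than $\sqrt d$ adaptive observations. For the margin loss, we determine up to logarithmic factors which bounds can hold at all margins simultaneously, in every infinite-dimensional space of martingale type 2. This answers a question of Foster and Krishnamurthy (2018) for their linear classes.

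## 1 Introduction

A contextual bandit learner sees a context, plays an action, and observes the loss of that action only. Foster and Krishnamurthy (2018) compare such a learner with the surrogate loss of the best real-valued predictor. For norm-bounded linear predictors they obtain regret of order $(T/\gamma)^{2/3}$ against the $\gamma$-margin loss, independent of dimension, and the same exponent of $T$ against the hinge loss. Their algorithms take $\gamma$ as input. They leave open both adaptation to $\gamma$ and stronger lower bounds.

The natural target is the full information guarantee. In Hilbert space, parameter-free online convex optimization (McMahan and Orabona, 2014) gives hinge regret $\tilde O(\sqrt T/\gamma)$ for every $\gamma$, with high probability. This paper shows that bandit feedback puts that target out of reach.

The first part of the paper concerns the hinge loss, where there is good reason to expect free adaptation. Suppose a default action is better than the alternative by $\lambda$ on average, and the learner must decide whether some $d$-dimensional linear policy improves on it by $\lambda$. Learning the policy takes $d/\lambda^2$ samples, but a quadratic statistic detects a linear signal from $\sqrt d/\lambda^2$ samples. At the smallest relevant signal, $\lambda=\sqrt{d/T}$, these samples cost $\sqrt T$. The quadratic test is therefore just affordable, and a lower bound has to defeat it. We construct instances that defeat every test with polynomially more samples. It follows that the rate $\sqrt T/\gamma$ cannot hold at all margins, and that it cannot hold with high probability even at a known constant margin.

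The construction uses a Gaussian field $p$ whose square lies in a space of dimension $d$, although $p$ has $d^{1/2+c}$ degrees of freedom. The alternative action has excess loss roughly proportional to $\frac32\pm(p^2-1)$. With the plus sign, exploration always hurts. With the minus sign, the linear policy proportional to $p^2$ is profitable. The two cases have the same mean and covariance, and we prove that their higher cumulants are invisible to a learner that chooses adaptively where to explore.

The second part concerns the margin loss, where we find the whole tradeoff. Regret $B$ at a constant margin forces regret $\tilde\Omega(\min\{T,\,B+T/(\gamma^2B)\})$ at margin $\gamma$, and this is attainable. In particular, the bound $(T/\gamma)^{2/3}$ cannot hold for all $\gamma$. The best replacement of the form $T^{2/3}\gamma^{-b}$ is $T^{2/3}/\gamma$.

### 1.1 Preliminaries

Contexts lie in the unit ball of a Banach space $\mathfrak B$, and the actions are $1$ and $2$. The pairs $(x_t,\ell_t)$, with $\ell_t\in[0,1]^2$, are drawn i.i.d. from an unknown distribution $\mathcal D$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. It knows $T$ and may be randomized and improper.

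A vector $w$ in the dual unit ball scores the two actions by $(s,-s)$, where $s=\langle w,x\rangle$. The margin loss and normalized hinge loss of Foster and Krishnamurthy (2018) are then

$$
\begin{aligned}
\mathrm{mar}_\gamma(s,\ell)&=\ell(1)\mathbf 1\{s\ge-\gamma\}+\ell(2)\mathbf 1\{s\le\gamma\},\\
\mathrm{hin}_\gamma(s,\ell)&=\tfrac12\ell(1)(1+s/\gamma)_++\tfrac12\ell(2)(1-s/\gamma)_+ .
\end{aligned}
$$

For a fixed learner, define

$$
\mathrm{Reg}^{\rm hin}(\gamma)=\sup_{\mathcal D}\ \sup_{\|w\|_\star\le1}\ \mathbb E\sum_{t=1}^T\Big[\ell_t(a_t)-\mathrm{hin}_\gamma(\langle w,x_t\rangle,\ell_t)\Big],
$$

and define $\mathrm{Reg}^{\rm mar}(\gamma)$ in the same way. The latter is nonincreasing in $\gamma$. We write $N_2$ for the number of plays of action 2. The letters $c,C$ denote positive absolute constants, which may change between statements.

The following lemma lets us work in Euclidean space.

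**Lemma 1.** *If $\mathfrak B$ is infinite-dimensional, any family of instances in $\mathbb R^n$ with contexts $\|x\|_2\le1$ and comparators $\|w\|_2\le1/2$ can be realized in $\mathfrak B$ with the same scores.*

*Proof.* Dvoretzky's theorem gives a linear map $J:\mathbb R^n\to\mathfrak B$ with $\|x\|_2/2\le\|Jx\|\le\|x\|_2$. The functional $Jx\mapsto\langle w,x\rangle$ has norm at most 1 and extends to $\mathfrak B$ by Hahn–Banach. ∎

**Related work.** The closest result is due to Marinov and Zimmert (2021), who find the Pareto frontier of model selection over nested finite policy classes. On i.i.d. data their tight lower bound requires a proper learner. For improper learners they exclude the target rates without obtaining the frontier. Their hard class consists of exponentially many uncorrelated policies, so it has no linear representation with a polynomially large margin. We follow them, and Lattimore (2015), in using a safe action that reveals nothing. Zhu and Nowak (2022) prove related tradeoffs for linear bandits with many actions.

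The $\sqrt d$ threshold appears in the estimation of explained variance (Kong and Valiant, 2018) and in active testing of Gaussian halfspaces (Balcan et al., 2012). Foster, Krishnamurthy and Luo (2019) use it for model selection under realizability. Our construction shows that it is not the threshold for deciding whether a linear policy improves on a default action.

Our analysis combines Gaussian interpolation, integration by parts and bounds on the derivatives of a query algorithm. This scheme comes from Bansal and Sinha (2021). Our derivative bound is a weighted version of the martingale induction of Girish, Tal and Wu (2021). The dimension count in Section 2.1 is familiar as the failure of local tomography in real quantum theory (Hardy and Wootters, 2012).

## 2 Lower bounds for the hinge loss

Our main theorem says that a learner must exceed $\sqrt T/\gamma$ by a polynomial factor at one of two margins.

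**Theorem 2 (Unknown margin).** *Let $\mathfrak B$ be infinite-dimensional. For all sufficiently small $\gamma$ and all $T\ge\gamma^{-C}$, every learner satisfies*

$$
\max\big\{\mathrm{Reg}^{\rm hin}(1/4),\ \gamma\,\mathrm{Reg}^{\rm hin}(\gamma)\big\}\ \ge\ \gamma^{-c}\sqrt T .
$$

*In particular, for some absolute $c'>0$, no learner has hinge regret $O(T^{1/2+c'}/\gamma)$ for all $\gamma\le1/4$.*

The same instances apply when the margin is known.

**Theorem 3 (Constant confidence).** *Let $\mathfrak B$ be infinite-dimensional. For all sufficiently large $T$ and every learner, there is a distribution $\mathcal D$ under which, with probability at least $1/3$,*

$$
\sum_{t=1}^T\ell_t(a_t)-\inf_{\|w\|_\star\le1}\sum_{t=1}^T\mathrm{hin}_{1/4}(\langle w,x_t\rangle,\ell_t)\ \ge\ T^{1/2+c}.
$$

We make three remarks on these statements.

1. At margin $1/4$, the proof of Theorem 2 uses a single comparator, which always plays action 1. The instances have dimension at most $1+\gamma^{-2}$, so Exp4 on a net attains $\tilde O(\sqrt T/\gamma)$ at margin $\gamma$. Each of the two conflicting requirements is thus easy on its own.
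2. In finite dimension $d$, the proof of Theorem 3 gives regret $d^{c}\sqrt T$ for all large $d$ and all $T\ge d^C$. Hence a high-probability $\sqrt T$ bound must depend polynomially on dimension, even when all norms and the margin are constants.
3. Our exponent $c$ is very small and $C$ is very large. We do not determine the exact price for the hinge loss.

### 2.1 The construction

Let $m$ be a large absolute constant, fixed in Appendix A, and let $k$ be sufficiently large. Put $\mathcal Z=(\{\pm1\}^m)^k$ and $M=|\mathcal Z|=2^{mk}$. For $z=(z^1,\dots,z^k)\in\mathcal Z$ and $g\sim\mathcal N(0,I_{m^k})$, define

$$
v_z=m^{-k/2}\,z^1\otimes\cdots\otimes z^k,\qquad p(z)=\langle g,v_z\rangle,\qquad \rho(z,z')=\langle v_z,v_{z'}\rangle .
$$

Then $p$ is a Gaussian field with unit variance and covariance $\rho$. Its square lies in the span of the Walsh characters $\chi_S$ that have degree 0 or 2 in each block. The number of such characters is

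$$
d=\Big(1+\tbinom m2\Big)^k\le D^2,\qquad\text{where } D=(m/\sqrt2)^k .
$$

So $g$ has $m^k\ge2^{k/2}\sqrt d$ degrees of freedom. This factor $2^{k/2}$ is the source of the lower bounds.

For $T\ge M^2$, set

$$
\lambda=(0.76m)^k/\sqrt T,\qquad N=\lceil(0.8m)^k/\lambda^2\rceil .
$$

For large $k$ these choices give

$$
\begin{gathered}
\lambda\le(m2^{-m})^k,\qquad \lambda^2N\le2(0.8m)^k,\qquad m^{-k}\le N/T\le2^{-k},\\
1.05^k\sqrt T\le\lambda N\le1.06^k\sqrt T,\qquad \lambda T\ge1.07^kD\sqrt T .
\end{gathered}\tag{1}
$$

The distribution $\mathcal D_g^\pm$ draws a uniform $z\in\mathcal Z$ and an independent $\xi\sim\mathcal N(0,1)$, and sets

$$
x=\tfrac1{\sqrt2}\big(1,\ d^{-1/2}(\chi_S(z))_S\big),\qquad \ell(1)=\tfrac12,\qquad 
\ell(2)=\mathbf 1\Big\{\xi+\lambda\big(\tfrac32\pm(p(z)^2-1)\big)>0\Big\}.
$$

Note that $\|x\|_2=1$. Let $e_\pm(z)=\mathbb E[\ell(2)\mid z]-\frac12$ be the excess loss of action 2. The next lemma shows that the two signs call for opposite behavior.

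**Lemma 4.** *Let $\gamma\le1/4$.*

*(a) For every $g$ and $z$, $e_+(z)\ge\lambda/6$. Some comparator of norm at most $1/2$ has $\gamma$-hinge loss identically $1/2$.*

*(b) There is a set $\mathcal G$ of vectors $g$, of probability $1-O(m^{-k})$, with the following properties. For $g\in\mathcal G$, we have $e_-\ge-2mk\lambda$ everywhere. Moreover, for every*

$$
0<\epsilon\le\min\{1/(3mk),\ 1/(16\gamma D)\},
$$

*some comparator of norm at most $1/2$ has $\gamma$-hinge loss in $[0,1]$, with mean at most $\frac12-\epsilon\lambda/8$ under $\mathcal D^-_g$.*

Let $\mathbb P_\pm$ be the law of the interaction with $\mathcal D_g^\pm$, averaged over $g$. The main technical step is that $N$ plays of action 2 do not reveal the sign.

**Proposition 5.** *For every learner, $\big|\mathbb P_+(N_2\ge N)-\mathbb P_-(N_2\ge N)\big|\le0.9^k$.*

Two features make this delicate. First, $\lambda^2N\gg\sqrt d$, so both mixtures are easy to distinguish from pure noise and must be compared with each other directly. Second, the learner may explore on any $N$ of the $T$ contexts, and so may favor strongly correlated ones. Appendix A proves the proposition. Appendix B proves Lemma 4 and both theorems.

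## 3 Achievable bounds for the margin loss

Following Foster and Krishnamurthy (2018), we express martingale type 2 through a potential. We require a differentiable $U:\mathfrak B\to\mathbb R$ with

$$
U(0)=0,\qquad U(v)\ge\tfrac12\|v\|^2,\qquad U(v+x)\le U(v)+\langle\nabla U(v),x\rangle+\tfrac\beta2\|x\|^2 .
$$

**Theorem 6 (Margin tradeoff).** *Let $T\ge2$.*

*(a) If $\mathfrak B$ is infinite-dimensional, every learner has $B:=\mathrm{Reg}^{\rm mar}(1/4)\ge c\sqrt T$. Moreover, for all $\gamma\le1/4$,*

$$
\mathrm{Reg}^{\rm mar}(\gamma)\ \ge\ \max\Big\{B,\ \frac{c}{\log^{7/2}T}\min\Big\{T,\ \frac{T}{\gamma^2B}\Big\}\Big\}.
$$

*(b) If $\mathfrak B$ has a potential as above, then for each $B>0$ one learner satisfies, for all $\gamma>0$,*

$$
\mathrm{Reg}^{\rm mar}(\gamma)\ \le\ B+\frac TB\Big(1+\frac{\beta\log T}{\gamma^2}\Big).
$$

Part (b) is a routine combination of known tools, included to show that (a) is tight. Part (a) also applies to the ramp loss, which is at most the margin loss. Its proof uses the correlation between parity and majority, a device from the hardness of agnostically learning halfspaces (Kalai et al., 2008).

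**Corollary 7.** *Let $\mathfrak B$ be infinite-dimensional with a potential as above, and let $a\in[1/2,1]$. Margin regret $\tilde O(T^a\gamma^{-b})$ is attainable for all $\gamma\le1/4$ simultaneously if and only if $b\ge2(1-a)/a$.*

**Example 8.** When $\gamma$ is known, the choice $B=\sqrt T/\gamma$ gives regret $\tilde O(\sqrt T/\gamma)$. When it is unknown, the best bound with this power of $T$ is $\sqrt T/\gamma^2$. Likewise, a learner with regret $T^{2/3}$ at margin $1/4$ has nearly linear regret at margin $T^{-1/3}$, where $(T/\gamma)^{2/3}$ is only $T^{8/9}$.

## 4 Discussion

Uniformity over margins is essentially free with full information. Under bandit feedback it has a polynomial price, already for linear predictors on i.i.d. data. For the margin loss we have identified that price. For the hinge loss we have shown that convexity does not remove it.

The main remaining question is the exact exponent for the hinge loss. It is closely tied to a testing problem: how many noisy observations, chosen from a pool of contexts, are needed to decide whether a $d$-dimensional linear policy improves on a default action? We have shown that the answer, in units of $1/\lambda^2$, exceeds $\sqrt d$ polynomially. We do not know whether it can approach $d$.

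## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. *FOCS*, 2012.
- N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. *NeurIPS*, 2018.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- U. Girish, A. Tal and K. Wu. Fourier growth of parity decision trees. *CCC*, 2021.
- L. Hardy and W. Wootters. Limited holism and real-vector-space quantum theory. *Found. Phys.*, 2012.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
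- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.
- Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## A Proof of Proposition 5

A *query algorithm* has access to an unknown $F:\mathcal Z\to\mathbb R$. A query at $z$ returns $F(z)$ plus fresh standard Gaussian noise. The algorithm makes at most $N$ adaptive queries, at most $2T/M$ of them at any one point, and outputs $\Phi\in[0,1]$. Write $\Psi(F)=\mathbb E_F\Phi$.

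Let $\mathcal W$ be the set of weights $\omega:\mathcal Z\to[0,3T/M]$ with $\sum_z\omega(z)\le2N$. For a tensor $A:\mathcal Z^r\to\mathbb R$, define

$$
\|A\|_{\mathcal W}^2=\sup_{\omega\in\mathcal W}\sum_{z_1,\dots,z_r}A(z_1,\dots,z_r)^2\prod_{i=1}^r\omega(z_i).
$$

We first bound the derivatives of $\Psi$ in terms of this norm. We then bound the norm of the relevant cumulant tensors, and finally interpolate between the two signs.

### A.1 Derivatives of a query algorithm

**Lemma 9.** *The function $\Psi$ is smooth. For all $r\ge1$, $F$ and $A$,*

$$
|\langle A,\nabla^r\Psi(F)\rangle|\le C_r(\log M)^{r/2}\|A\|_{\mathcal W},
$$

*where $C_r$ depends only on $r$.*

*Proof.* Realize the noise of the $i$th query as the increment of a Brownian motion $W$ over $[i-1,i]$. Let $n_z(t)$ be the time spent querying $z$ up to time $t$, and let $S_z(t)$ be the integral of $dW$ over that time. The $S_z$ are orthogonal continuous martingales with $\langle S_z\rangle=n_z$.

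Define iterated integrals by $I_t(A)=A$ for a scalar $A$, and

$$
I_t(A)=\sum_z\int_0^tI_s\big(A(\cdot,z)\big)\,dS_z(s).
$$

The Gaussian likelihood ratio gives $\Psi(F+h)=\mathbb E_F[\Phi\,\mathcal E(h)]$, where

$$
\mathcal E(h)=\exp\Big(\sum_zh(z)S_z(N)-\tfrac12\sum_zh(z)^2n_z(N)\Big).
$$

Since $n_z\le N$, we may differentiate under the expectation any number of times. The $r$th derivative of $\epsilon\mapsto\mathcal E(\epsilon h)$ at zero is $r!\,I_N(h^{\otimes r})$ (Revuz and Yor, 1999, §IV.3). By polarization, for symmetric $A$,

$$
\langle A,\nabla^r\Psi(F)\rangle=r!\,\mathbb E_F[\Phi\,I_N(A)].
$$

Symmetrizing $A$ preserves the left side and does not increase $\|A\|_{\mathcal W}$. It therefore suffices to bound $\mathbb E|I_N(A)|$.

For a tensor $A'$ of order $j$, put

$$
\|A'\|_t^2=\sum_{z_1,\dots,z_j}A'(z_1,\dots,z_j)^2\prod_{i=1}^j\big(N/M+n_{z_i}(t)\big).
$$

This quantity is nondecreasing in $t$ and is at most $(M+1)^j\|A'\|_0^2$. It is also at most $\|A'\|_{\mathcal W}^2$, because the weights $N/M+n_z(t)$ belong to $\mathcal W$.

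Consider the slices $A'=A(\cdot,z_{j+1},\dots,z_r)$. Say that a slice of order $j$ *fails* if $I_t(A')^2>\Lambda^j\|A'\|_t^2$ for some $t\le N$. Zero slices and slices of order zero never fail.

If some slice fails, take one of least order $j$, and a time $t$ at which it fails. No slice of order $j-1$ fails, so

$$
\langle I(A')\rangle_t\le\Lambda^{j-1}\sum_zn_z(t)\|A'(\cdot,z)\|_t^2\le\Lambda^{j-1}\|A'\|_t^2 .
$$

Choose $v=2^i\|A'\|_0^2$ with $v\le\|A'\|_t^2<2v$, so that $0\le i\le r\log_2(M+1)$. Then

$$
I_t(A')^2>\Lambda^jv\qquad\text{and}\qquad\langle I(A')\rangle_t\le2\Lambda^{j-1}v.
$$

A continuous martingale $X$ starting at zero satisfies

$$
\mathbb P\big(\exists t:\ |X_t|\ge y,\ \langle X\rangle_t\le v'\big)\le2e^{-y^2/(2v')}.
$$

Each fixed pair $(A',i)$ therefore contributes probability at most $2e^{-\Lambda/4}$. There are at most $rM^r$ slices of positive order. Taking $\Lambda=C_r\log M$, some slice fails with probability at most $M^{-r}$.

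Iterating Itô's isometry gives $\mathbb EI_N(A)^2\le N^r\sum A^2=M^r\|A\|_0^2$. Applying Cauchy–Schwarz on the failure event, we conclude that $\mathbb E|I_N(A)|\le(\Lambda^{r/2}+1)\|A\|_{\mathcal W}$. ∎

### A.2 The effect of selecting contexts

Let $b=\lceil25\ln m\rceil$ and $q=b/(b-1)$. We now fix $m$ large enough that $4b^{4/3}m^{-1/3}\le0.05$. Expectations and norms in this subsection refer to the uniform measure.

**Lemma 10.** *For nonnegative functions $h_1,h_2,h_3$ on $\mathcal Z$ and independent uniform $z_1,z_2,z_3$,*

$$
\mathbb E\big[h_1(z_1)h_2(z_2)h_3(z_3)\,\rho(z_1,z_2)^2\rho(z_2,z_3)^2\rho(z_3,z_1)^2\big]\le(1.05/m)^{3k}\prod_{i=1}^3\|h_i\|_q .
$$

*Proof.* The kernel is nonnegative and factors over the $k$ blocks. Given the case $k=1$, we can integrate out one block at a time, replacing each $h_i$ by its $L_q$ norm over that block. So assume $k=1$.

Let $\Pi_j$ be the projection onto the Walsh characters of degree $j$. The integral operator with kernel $\rho^2$ is

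$$
\mathsf K=\tfrac1m\Pi_0+\tfrac2{m^2}\Pi_2 .
$$

Regard each $h_i$ as a multiplication operator. The left side is the trace of the product of the three operators $\mathsf K^{1/2}h_i\mathsf K^{1/2}$. Each has the same eigenvalues as $h_i^{1/2}\mathsf Kh_i^{1/2}$. By Hölder's inequality for Schatten norms, it suffices to show that

$$
\|h^{1/2}\mathsf Kh^{1/2}\|_{S_3}\le1.05\|h\|_q/m\qquad\text{for all }h\ge0.
$$

The operator $h^{1/2}\Pi_0h^{1/2}$ has rank at most one and norm $\mathbb Eh\le\|h\|_q$.

The operator $h^{1/2}\Pi_2h^{1/2}$ is positive semidefinite, with trace $\binom m2\mathbb Eh$. Its operator norm is the supremum of $\mathbb E[hP^2]$ over $P$ in the range of $\Pi_2$ with $\|P\|_2=1$. Bonami's inequality gives $\|P\|_{2b}\le(2b-1)\|P\|_2$ for polynomials of degree two (O'Donnell, 2014, Theorem 9.21). By Hölder, the operator norm is at most $4b^2\|h\|_q$.

The cube of the $S_3$ norm is at most the trace times the squared operator norm. Hence

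$$
\|h^{1/2}\Pi_2h^{1/2}\|_{S_3}\le2b^{4/3}m^{2/3}\|h\|_q.
$$

The triangle inequality now gives the bound $m^{-1}(1+4b^{4/3}m^{-1/3})\|h\|_q$, as required. ∎

For $\omega\in\mathcal W$, define the positive semidefinite matrix

$$
G_\omega(z,z')=\lambda^2\sqrt{\omega(z)\omega(z')}\,\rho(z,z')^2 .
$$

Put $h=M\omega/(2N)$. Then $\mathbb Eh\le1$, and $h\le2m^k$ by (1). So $\|h\|_q\le(2m^k)^{1/b}\le2(1.05)^k$. Lemma 10 and (1) give

$$
(\operatorname{tr}G_\omega^3)^{1/3}\le2N\lambda^2(1.05/m)^k\|h\|_q\le\kappa:=8(0.882)^k .
$$

Consequently,

$$
\|G_\omega\|_{\rm op}\le\kappa,\qquad\operatorname{tr}G_\omega^r\le\kappa^r\quad\text{for all }r\ge3. \tag{2}
$$

### A.3 Interpolation between the signs

Let $p'$ be an independent copy of $p$. Put $f=p^2-1$, $f'=p'^2-1$, and

$$
F_\theta=\lambda(f\cos\theta-f'\sin\theta),\qquad0\le\theta\le\pi/2 .
$$

The endpoints have the laws of $\lambda f$ and $-\lambda f$. By Lemma 9, each derivative of $\Psi$ is bounded, which justifies the differentiations and integrations by parts below. We have

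$$
\frac{d}{d\theta}\mathbb E\Psi(F_\theta)=-\lambda\sin\theta\;\mathbb E\langle f,\nabla\Psi(F_\theta)\rangle-\lambda\cos\theta\;\mathbb E\langle f',\nabla\Psi(F_\theta)\rangle. \tag{3}
$$

Define the cycle and path tensors

$$
\mathsf C_r=\rho(z_r,z_1)\prod_{i<r}\rho(z_i,z_{i+1}),\qquad
\mathsf P_r=p(z_1)p(z_r)\prod_{i<r}\rho(z_i,z_{i+1}),
$$

and set

$$
Q_r=\mathbb E\langle\mathsf C_r,\nabla^r\Psi(F_\theta)\rangle,\qquad P_r=\mathbb E\langle\mathsf P_r,\nabla^r\Psi(F_\theta)\rangle.
$$

Let $\alpha=\lambda\cos\theta$. For any partial derivative $H$ of $\Psi$, Gaussian integration by parts in the factor $p(z_r)$ gives

$$
\mathbb E[p(z_1)p(z_r)H(F_\theta)]=\rho(z_r,z_1)\,\mathbb EH(F_\theta)+2\alpha\sum_z\rho(z_r,z)\,\mathbb E[p(z_1)p(z)\,\partial_zH(F_\theta)] .
$$

Thus $P_r=Q_r+2\alpha P_{r+1}$. Fix a constant $R\ge4$ with $m(0.882)^{R-4}\le1$. Since $\mathbb E\langle f,\nabla\Psi(F_\theta)\rangle=P_1-Q_1$, iterating gives

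$$
\mathbb E\langle f,\nabla\Psi(F_\theta)\rangle=\sum_{r=2}^{R-1}(2\alpha)^{r-1}Q_r+(2\alpha)^{R-1}P_R .
$$

The same expansion holds for $f'$, with $\alpha$ replaced by $-\lambda\sin\theta$. It has the same terms $Q_r$, and a remainder $P'_R$ defined using $p'$.

Substitute both expansions into (3). The coefficient of $Q_2$ is

$$
-2\lambda^2\sin\theta\cos\theta+2\lambda^2\sin\theta\cos\theta=0.
$$

This is the term a quadratic test would detect. What remains is

$$
\Big|\frac{d}{d\theta}\mathbb E\Psi(F_\theta)\Big|\le2^R\Big(\sum_{r=3}^{R-1}\lambda^r|Q_r|+\lambda^R|P_R|+\lambda^R|P_R'|\Big).
$$

By (2), for $r\ge3$,

$$
\lambda^{2r}\|\mathsf C_r\|_{\mathcal W}^2=\sup_\omega\operatorname{tr}G_\omega^r\le\kappa^r .
$$

By (1) and (2), for each realization of $p$,

$$
\lambda^{2R}\|\mathsf P_R\|_{\mathcal W}^2\le\|p\|_\infty^4\,\lambda^2\sup_\omega\big\langle\sqrt\omega,G_\omega^{R-1}\sqrt\omega\big\rangle\le4\|p\|_\infty^4\,m^k\kappa^{R-1}.
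$$

Apply Lemma 9 for each fixed $(p,p')$, and use $\mathbb E\|p\|_\infty^2=O(\log M)=O(k)$. Integrating over $\theta$ shows that every query algorithm satisfies

$$
|\mathbb E\Psi(\lambda f)-\mathbb E\Psi(-\lambda f)|\le Ck^{R/2+1}(0.882)^{3k/2}. \tag{4}
$$

### A.4 From queries to bandits

Stop the learner at its $N$th play of action 2. This does not affect the event $\{N_2\ge N\}$. Condition on its random seed and on the $T$ sampled points of $\mathcal Z$, all of which are independent of $g$ and of the sign. By a Chernoff bound, each point occurs at most $2T/M$ times, except with probability $Me^{-T/(3M)}\le Me^{-M/3}$.

Outside that exception, the learner is a query algorithm for $F=\pm\lambda f$. Action 1 needs no query. Action 2 at $z$ is simulated by querying $z$, adding $3\lambda/2$ and thresholding at zero. Taking $\Phi=\mathbf 1\{N_2\ge N\}$ in (4) proves Proposition 5 for large $k$. ∎

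## B Remaining proofs from Section 2

**Proof of Lemma 4.** Let $u:\mathcal Z\to[0,1]$ lie in the span of the characters $\chi_S$, with coefficient vector $\hat u$. The comparator $w=\sqrt2\gamma(1,-2\sqrt d\,\hat u)$ has score $\gamma(1-2u(z))$. Therefore

$$
\mathrm{hin}_\gamma=(1-u(z))\ell(1)+u(z)\ell(2),\qquad\|w\|_2^2=2\gamma^2(1+4d\,\mathbb E_zu^2). \tag{5}
$$

For (a), take $u=0$, and note that $e_+\ge\mathbb P(0<\xi<\lambda/2)\ge\lambda/6$.

For (b), let $\mathcal G$ be the event that

$$
\mathbb E_zp^2\le1.02,\qquad 2.9\le\mathbb E_zp^4\le3.1,\qquad\|p\|_\infty^2\le3mk .
$$

For standard Gaussians with correlation $\rho$, the squares have covariance $2\rho^2$ and the fourth powers have covariance $72\rho^2+24\rho^4$. Since $\mathbb E_{z,z'}\rho^2=m^{-k}$, Chebyshev's inequality shows that the first two conditions fail with probability $O(m^{-k})$. The third fails with probability at most $2Me^{-3mk/2}=O(m^{-k})$.

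On $\mathcal G$, we have $e_-\ge-\lambda p^2/\sqrt{2\pi}\ge-2mk\lambda$. Take $u=\epsilon p^2$, which has values in $[0,1]$. By (5),

$$
\|w\|_2^2\le\tfrac18+25(\gamma D\epsilon)^2\le\tfrac14.
$$

Expanding the Gaussian distribution function at zero gives

$$
\mathbb E_z[p^2e_-]=\frac{\lambda}{\sqrt{2\pi}}\,\mathbb E_z\big[\tfrac52p^2-p^4\big]+O(\lambda^3k^4)\le-\frac{0.35\lambda}{\sqrt{2\pi}}+O(\lambda^3k^4)\le-\frac\lambda8 .
$$

By (5), the mean hinge loss is $\frac12+\epsilon\,\mathbb E_z[p^2e_-]$, which completes the proof. ∎

**Proof of Theorem 2.** Choose the largest $k$ with $D\le1/\gamma$. Then $\gamma>1/(mD)$ and $M^2\le\gamma^{-2m}$. So $T\ge M^2$ holds if we take $C=2m$.

Suppose that $\mathrm{Reg}^{\rm hin}(1/4)\le1.04^k\sqrt T$. Lemma 4(a) gives $\frac\lambda6\mathbb E_+N_2\le1.04^k\sqrt T$. By Markov's inequality and (1),

$$
\mathbb P_+(N_2\ge N)\le6(1.04/1.05)^k.
$$

Proposition 5 then gives $\mathbb P_-(N_2\ge N)\le e^{-\Omega(k)}$. Since $\mathcal G$ has probability at least $1/2$ and $N\le2^{-k}T$, there is a $g\in\mathcal G$ for which $\mathbb EN_2\le Te^{-\Omega(k)}$ under $\mathcal D_g^-$.

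Apply Lemma 4(b) to this $g$ with $\epsilon=1/(3mk)$. It gives

$$
\mathrm{Reg}^{\rm hin}(\gamma)\ge\frac{\lambda T}{24mk}-2mk\lambda\,\mathbb EN_2\ge\frac{\lambda T}{25mk}.
$$

By (1), for large $k$,

$$
\gamma\,\mathrm{Reg}^{\rm hin}(\gamma)\ge\frac{1.07^k\sqrt T}{25m^2k}\ge1.04^k\sqrt T.
$$

Finally, $1/\gamma\le m^{2k}$ implies $1.04^k\ge\gamma^{-c}$. The last sentence of the theorem follows by taking $\gamma=T^{-1/C}$. ∎

**Proof of Theorem 3.** Choose the largest $k$ with $M^2\le T$, so that $1.04^k\ge T^c$. Fix $g$, a sign, and a comparator from Lemma 4.

The learner's total loss differs from $T/2+\sum_t\mathbf 1\{a_t=2\}e_\pm(z_t)$ by a martingale of variance at most $T$. The comparator's total loss also has variance at most $T$. Except with probability $2/k^2$, both deviations are at most $k\sqrt T$.

Suppose first that $\mathbb P_+(N_2\ge N)\ge1/2$. Then the same bound holds under some $\mathcal D_g^+$. By Lemma 4(a), with probability at least $1/3$ the regret is at least

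$$
\lambda N/6-2k\sqrt T.
$$

Otherwise, Proposition 5 gives some $g\in\mathcal G$ for which $N_2<N$ has probability at least $0.4$ under $\mathcal D_g^-$. Apply Lemma 4(b) with $\gamma=1/4$ and $\epsilon=1/(4D)$. With probability at least $1/3$ the regret is at least

$$
\frac{\lambda T}{32D}-2mk\lambda N-2k\sqrt T .
$$

By (1), both lower bounds exceed $1.04^k\sqrt T$ for large $k$. ∎

## C Proofs from Section 3

The symbols $k,n,N,\theta$ are defined afresh in this appendix.

### C.1 Proof of Theorem 6(a)

With a single unit context $e_0$ and comparators $\pm e_0/2$, the problem is a two-armed Bernoulli bandit. Its minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002), so $B\ge c\sqrt T$. Monotonicity gives $\mathrm{Reg}^{\rm mar}(\gamma)\ge B$.

Let $k$ be the least integer with $k\ge12\log_2T$ and $k\equiv1\pmod4$, and let $n=\lfloor1/(9k^2\gamma^2)\rfloor$. If $n<34$, then $T/(\gamma^2B)\le Ck^2B$ and the claim follows. So assume $n\ge34$.

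**Instances.** Draw $i=(i_1,\dots,i_k)$ uniformly from $[n]^k$. For orthonormal vectors $e_0,e_{j,l}$, set

$$
x=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2k}}\sum_{j=1}^ke_{j,i_j}.
$$

For $\theta\in\{\pm1\}^{k\times n}$, let $\chi_\theta(i)$ be the product of the signs $\theta_{j,i_j}$, and let $\mathrm{maj}_\theta(i)$ be their majority. For uniform $\theta$ and any $i$,

$$
\sigma:=\mathbb E_\theta[\chi_\theta(i)\,\mathrm{maj}_\theta(i)]=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .
$$

Set

$$
\Delta=\min\Big\{\frac18,\frac n{10^5B}\Big\},\qquad\mu=\frac12+\frac{\Delta\sigma}4,\qquad N=\Big\lceil\frac{32B}{\Delta\sigma^2}\Big\rceil .
$$

These choices give $\Delta N\le64kB+1$ and $\Delta^2N\le nk/400$.

Action 1 always has loss $1/2$. The loss of action 2 is Bernoulli, with mean $\mu$ under $\mathbb P_0$ and mean $\mu-\Delta\chi_\theta(i)$ under $\mathbb P_\theta$. Let $\mathbb P_1$ be the uniform mixture of the $\mathbb P_\theta$.

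**Comparators.** The comparator $e_0/2$ has score $1/\sqrt8>1/4$, so its $1/4$-margin loss is $\ell(1)$. Hence $\frac{\Delta\sigma}4\mathbb E_0N_2\le B$, and

$$
\mathbb P_0(N_2\ge N)\le\sigma/8. \tag{6}
$$

The comparator $-\theta/(2\sqrt{nk})$ has norm $1/2$, and its scores have magnitude at least $1/(k\sqrt{8n})>\gamma$. Its $\gamma$-margin loss is $\ell(2)$ when $\mathrm{maj}_\theta=1$, and $\ell(1)$ otherwise. Averaged over $\theta$, its mean loss under $\mathbb P_\theta$ is $\frac12-\frac38\Delta\sigma$.

**Indistinguishability.** Modify the learner so that it plays only action 1 after its $N$th play of action 2. Let $L_t(\theta)$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ after $t$ rounds, and let $\bar L_t=\mathbb E_\theta L_t(\theta)$.

A play of action 2 multiplies $L_t(\theta)$ by $1-\Delta\chi_\theta(i)\eta$, where $\eta=(\ell(2)-\mu)/(\mu(1-\mu))$. Under $\mathbb P_0$ we have $\mathbb E\eta=0$, $\mathbb E|\eta|=2$ and $\mathbb E\eta^2\le5$. It follows that

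$$
\mathbb E_0L_t(\theta)^2\le(1+5\Delta^2)^N\le e^{nk/80}.
$$

Writing $i^{(t)}$ for the index drawn in round $t$ and telescoping $\bar L_T-1$, we also get

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Delta\sum_{t=1}^T\mathbb E_0\big|\mathbb E_\theta[L_{t-1}(\theta)\chi_\theta(i^{(t)})]\big|. \tag{7}
$$

Let $\theta'$ be an independent copy of $\theta$. Then $\mathbb E_i[\chi_\theta\chi_{\theta'}]=\prod_j(\langle\theta_j,\theta'_j\rangle/n)$. Let $E$ be the event that this product exceeds $2^{-k/2}$. On $E$, more than $k/2$ of the factors exceed $1/2$ in absolute value. Hoeffding's inequality and $n\ge34$ give

$$
\mathbb P(E)\le2^k(2e^{-n/8})^{k/2}\le e^{-nk/32}.
$$

The index $i^{(t)}$ is independent of the past. By Cauchy–Schwarz, each summand in (7) is at most

$$
\mathbb E_0\sqrt{2^{-k/2}\bar L_{t-1}^2+\mathbb E_{\theta,\theta'}[L_{t-1}(\theta)L_{t-1}(\theta')\mathbf 1_E]}\le2^{-k/4}+e^{nk/160-nk/64}\le2^{1-k/4}.
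$$

Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le T^{-2}$.

**Final bound.** The modification does not affect the event $\{N_2\ge N\}$. By (6), the original learner has $\mathbb E_1N_2\le N+\sigma T/8+1$. Each play of action 2 gains at most $\Delta$ in conditional mean over action 1. Comparing with the comparators above,

$$
\mathrm{Reg}^{\rm mar}(\gamma)\ge\tfrac38\Delta\sigma T-\Delta\,\mathbb E_1N_2\ge\tfrac14\Delta\sigma T-64kB-2 .
$$

Since $\mathrm{Reg}^{\rm mar}(\gamma)\ge B\ge c$, this gives $\mathrm{Reg}^{\rm mar}(\gamma)\ge c\Delta T/k^{3/2}$. The claim follows from $\Delta\ge c\min\{1,1/(k^2\gamma^2B)\}$ and $k=O(\log T)$. ∎

### C.2 Proof of Theorem 6(b)

We apply the expert construction of Ben-David, Pál and Shalev-Shwartz (2009) to the Perceptron. Identify actions 1 and 2 with the signs $+1$ and $-1$.

For each $I\subseteq[T]$, an expert keeps a vector $v$, initially zero. In round $t$ it computes $\hat y=\operatorname{sign}\langle\nabla U(v),x_t\rangle$, with $\operatorname{sign}0=1$. If $t\notin I$, it recommends $\hat y$. If $t\in I$, it recommends $-\hat y$ and replaces $v$ by $v-\hat yx_t$. Each update increases $U(v)$ by at most $\beta/2$.

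Fix the data sequence, $w$ and $\gamma$. Put $t$ in $I$ exactly when $|\langle w,x_t\rangle|>\gamma$ and $\hat y\ne\operatorname{sign}\langle w,x_t\rangle$. In every round, the loss of this expert is at most the margin loss of $w$. Its final vector satisfies

$$
\gamma|I|\le\langle w,v\rangle\le\sqrt{2U(v)}\le\sqrt{\beta|I|},
$$

so $|I|\le\beta/\gamma^2$.

With two actions, Exp4 with prior $\pi$ and learning rate $\eta$ has expected regret at most $\eta T+\eta^{-1}\log(1/\pi(I))$ to expert $I$. Take $\pi(I)\propto T^{-|I|}$, whose normalizing constant is $(1+1/T)^T\le e$, and take $\eta=B/T$. ∎

### C.3 Proof of Corollary 7

For sufficiency, take $B=T^a$ in Theorem 6(b). Regret never exceeds $T$. With $s=(1-a)/a\in[0,1]$,

$$
\min\{T,\ T^{1-a}\gamma^{-2}\}\le T^{1-s}(T^{1-a}\gamma^{-2})^s=T^a\gamma^{-2(1-a)/a}.
$$

For necessity, the assumed bound gives $B=\tilde O(T^a)$. At $\gamma=T^{-a/2}$, Theorem 6(a) gives regret $\tilde\Omega(T)$. Hence $a+ab/2\ge1$. ∎
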